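# Learning Space Partitions at the Edge of a Cliff

Claude

*Autonomous unpublished manuscript*

## Abstract

Path planning rewards are often discontinuous, and the best trajectory often lies next to one that fails. LaP³ [19] optimizes such rewards by learning a partition of the search space. Its regret analysis scores a region by the best value found there and assumes that poor values have negligible mass, so failed trajectories cost nothing. We ask what it costs to learn the partition when every trajectory is paid for. The answer is $\Theta(\log\log T)$ over $T$ queries. One deterministic, parameter-free algorithm has cumulative regret $O(\log\log T)$ on every semialgebraic or piecewise analytic reward without measure-zero spikes, in every dimension. The reward may be multimodal, and its optimum may sit in a curved cusp between unknown discontinuities. We prove a matching lower bound, and show that for rewards of large degree $k$ in dimension $d\ge2$ the optimal leading constant is $k^{\Theta(d)}$. The algorithm flood-fills a grid in a learned latent space and uses its past failures to predict where the cliff continues.

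## 1 Introduction

Path planning seeks an action sequence $\mathbf x$ with high reward $f(\mathbf x)$ by querying a deterministic environment. Such rewards typically have cliffs. A shortest path grazes an obstacle, and a slightly shorter one collides with it.

DOO [15] and SequOOL [2] search by refining a fixed partition of the space. LaMCTS [18] and LaP³ [19] learn the partition from the sampled rewards. To explain why this helps, Yang et al. [19] prove a regret bound of $\tilde O(T^{1-1/d})$ for regions whose poorly performing *tail* has mass $O(T^{-3})$. They argue informally that repeated splitting produces such regions.

At a cliff, however, a planner may have no way to locate the tail except by falling into it. **How many such crashes does it take to learn the partition?**

One case is classical. The reward $f(x)=x\,\mathbf 1[x\le\theta]$ describes selling to a buyer with unknown value $\theta$, and its optimal regret is $\Theta(\log\log T)$ [11]. There the cliff is a single point and the direction of improvement is known. In planning, the cliff is an unknown and possibly singular hypersurface. The route to the optimum may be a bending corridor whose width is a high power of its length.

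In this paper, we show that this geometry leaves the rate unchanged. We propose **La**tent **F**lood **F**ill (LaFF), which achieves regret $O(\log\log T)$ on a class of *tame* rewards that includes semialgebraic and piecewise analytic ones. Like LaP³, it partitions a latent space and compares regions with the maximum value seen. We also prove a lower bound whose constant grows with the thinness of the near-optimal set.

## 2 Latent Space Partitions for Path Planning (LaP³)

LaP³ passes its samples through an encoder $s$, recursively separates good samples from bad ones in the latent space, and chooses a leaf region by an upper confidence bound.

Its analysis calls a region *$(z,c)$-diluted* if a sample comes within $y$ of the region's maximum with probability at least $(y/c)^d$, as long as this number is at most $1-z$. Thus $z$ is the mass of the uncontrolled tail. A query is charged the difference between $f^*=\sup f$ and the *best value so far* in the chosen region.

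We charge each query its own value. Let $\Omega=[0,1]^d$ and $f:\Omega\to[0,1]$. At time $t$ the algorithm chooses $\mathbf x_t$ and observes $f(\mathbf x_t)$. The gap and the regret are
$$\Delta(\mathbf x)=f^*-f(\mathbf x),\qquad R(T)=\sum_{t\le T}\Delta(\mathbf x_t).$$
For any choice of regions, $R(T)$ is at least the regret of [19].

## 3 A Theoretical Account of Crashes

### 3.1 Regret Analysis with Learned Sub-Regions

A subset of $\mathbb R^n$ is *semianalytic* if, near each point of $\mathbb R^n$, it is a finite Boolean combination of sets $\{h_i>0\}$ with $h_i$ real analytic. All proofs are in Appendix A.

**Definition 1 (tame reward).** A reward $f$ is *tame* if there are nonempty sets $S_y\subseteq\Omega$, for $0<y<y_0$, that increase with $y$ and satisfy the following.

- (a) Each $S_y$ lies in the closure of its interior.
- (b) The set $W=\{(\mathbf x,y):\mathbf x\in S_y\}$ is semianalytic.
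- (c) For every $\delta\in(0,1)$ and all small $y$, we have $S_{y^{1+\delta}}\subseteq\{\Delta\le y\}\subseteq S_{y^{1-\delta}}$.

It has *degree $k$*, where $k\ge2$, if $W$ is a Boolean combination of sets $\{h_i>0\}$ for polynomials whose degrees sum to at most $k$.

Condition (a) excludes spikes of measure zero. Call $f$ *piecewise analytic* if $\Omega$ splits into finitely many semianalytic pieces, and $f$ extends analytically from each piece to a neighborhood of its closure.

**Corollary 1.** *A semialgebraic or piecewise analytic reward is tame whenever the sets $\{\Delta<y\}$ satisfy (a).*

Subject to (a), this covers finite-horizon problems with analytic dynamics, analytic costs, and a penalty for violating analytic constraints. It also covers polygonal mazes and ReLU networks. By (c), the gap may be multiplied by an arbitrary function lying between two positive constants. So a tame reward need not have any formula that interpolation could recover.

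**Theorem 1.** *There is a deterministic algorithm, given only $d$, such that every tame reward has a constant $C_f$ with*
$$R(T)\le C_f\ln\ln T\qquad\text{for all }T\ge3.$$
*An algorithm that is also given $k$ achieves $R(T)\le k^{O(d)}\ln\ln T+C_f$ on every tame reward of degree $k$.*

For the lower bound, we press a known linear objective against a cliff of known shape and unknown position. Let $E\subseteq\{\mathbf z\in\mathbb R^d:z_1\ge0\}$ be a Borel set containing $0$. For $\theta\in[\frac12,1]^d$, define
$$f_\theta(\mathbf x)=x_1\cdot\mathbf 1[\theta-\mathbf x\in E].$$
A query with $\theta-\mathbf x\notin E$ is a crash, and it costs $M=f_\theta^*=\theta_1$.

**Theorem 2.** *Suppose $\mathrm{vol}(E\cap\{z_1\le y\})=O(y^\lambda)$ as $y\to0$, for some $\lambda>0$. For every randomized algorithm and almost every $\theta$, almost surely*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln\ln T}\ \ge\ \frac{M}{\ln(1+1/\lambda)}\ >\ M\lambda .$$

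**Corollary 2.** *Let $d\ge2$ and $k\ge(d+4)^2$. For every algorithm there is a tame reward of degree $k$ on which, almost surely, $\liminf R(T)/\ln\ln T\ge\frac12k^{(d-1)/2}$. The optimal leading constant for degree $k$ is therefore $k^{\Theta(d)}$.*

### 3.2 Implications of Theorems 1 and 2

**The effect of learning the partition.** The exponent $\lambda$ plays the role that $d$ plays in the definition of dilution. For fixed regions, this exponent sets the power of $T$ in the bound of [19]. For learned regions and tame rewards, it survives only in the constant in front of $\ln\ln T$.

**Tails cannot vanish quickly.** Yang et al. suggest that recursive splitting shrinks $c$ while keeping $z=O(t^{-3})$ at all times $t$. On $f_\theta$ this is incompatible with convergence. If $c$ is at most a region's maximum, a sample from that region crashes with probability at most $z$. By Borel–Cantelli, summable tails then give finitely many crashes. For a fixed random seed, the crash times determine every query and every value. Hence $\sup_t f_\theta(\mathbf x_t)$ lies in a countable set that does not depend on $\theta$, and for almost every $\theta$ it falls short of $\theta_1$. This does not affect the theorem in [19], which concerns fixed regions.

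### 3.3 Related Work and Limitations

Kleinberg and Leighton [11] proved the $\Theta(\log\log T)$ rate for pricing. We borrow their schedule, in which precision grows doubly exponentially and each phase has few failures. Dütting et al. [7] extended the rate to one-sided Lipschitz functions of one variable. It also holds for contextual pricing with linear values [13] and for binary-action information design [12]. To our knowledge, it was not known for general nonlinear discontinuous rewards in any dimension above one. Theorem 2 extends the lower bound of [11] to arbitrary shapes, in almost sure form.

Optimistic methods converge exponentially, up to logarithms in the exponent, when the near-optimality dimension of their partition is zero. Otherwise their guarantees are polynomial [2, 15]. Learned partitions have guarantees for multi-index functions [17] and under a bounded disagreement coefficient [10]. Even exponential convergence yields only $O(\log T)$ regret by exploring and then committing. Crashes have also been studied empirically in Bayesian optimization [14].

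Several ingredients of LaFF are standard. Rescaling by the good samples is the idea of CMA-ES [9], and we implement it with a barycentric spanner [1]. Growing a region from safe points resembles SafeOpt [16]. We count crashes with the determinant argument of linear bandits [4] and remove parameters by enumeration [8].

Unlike the bounds in [7, 11, 13], ours contain a constant that depends on $f$. This is unavoidable for our class, which contains the indicator of any small hidden cube. We count queries and not computation, and we make no claim about practical performance. Noisy rewards and general subanalytic rewards are not covered.

## 4 LaFF for Tame Rewards

The encoder $s(\mathbf x)\in\mathbb R^D$ lists the monomials of degree at most $k$, so $D=\binom{d+k}{d}$. A phase of LaFF starts with a good region at accuracy $\varepsilon$ and returns one at accuracy $\varepsilon/\rho$.

**Algorithm 1: LaFF.** *Parameters:* integers $k,m,n\ge2$ and an initial integer zoom factor $\rho\ge2$. Throughout, $\eta=\rho^{-m}$ and $\varepsilon=\eta^{4D}$.

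Cut $\Omega$ into $n^d$ equal closed cubes and query one point in each. Let $\mathcal G$ consist of the cubes whose value is within $\varepsilon$ of the best. Then repeat the following phase.

1. **Learn coordinates.** Let $\hat f$ be the best value so far and $G=\bigcup\mathcal G$. Choose $\mathbf p_1,\dots,\mathbf p_D\in G$ to maximize $|\det B|$, where $B=[s(\mathbf p_1)\cdots s(\mathbf p_D)]$. Abort if no such $B$ is invertible. Put $w=B^{-1}s$.
2. **Partition.** For each closed cube $Q\subseteq[-2\rho,2\rho]^D$ of the grid $\eta\mathbb Z^D$, take the connected components of $\{\mathbf x\in\Omega:w(\mathbf x)\in Q\}$. These are the *cells*. Fix a point $\mathbf x_A$ in each cell $A$ and write $w_A=w(\mathbf x_A)$.
3. **Flood.** Set $V=\eta I$ and queue the cells that meet $G$. No cell is queued twice. Process each queued cell $A$ as follows.
   - If $w_A^\top V^{-1}w_A\le\eta^{-1/2}$, *skip* $A$. Otherwise query $\mathbf x_A$.
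   - If the query returns at least $\hat f-\varepsilon$, queue the cells that meet $A$.
   - If it returns less than $\hat f-\rho^3\varepsilon$, declare a *crash* and add $w_Aw_A^\top$ to $V$.
4. **Select.** Let $\mathcal G$ consist of the cells queried in this phase whose value is within $\varepsilon/\rho$ of the best value now known.
5. **Exploit.** Query the best point $\lceil\varepsilon^{-1/2}\rceil$ times. Replace $\rho$ by $\rho^{1+1/(4Dm)}$, which divides $\varepsilon$ by the old $\rho$.

### 4.1 Latent Spaces for Zooming and Avoiding Crashes

In the latent space, the boundary of a near-optimal set lies close to a hyperplane through the origin. The flood advances one cell at a time, so every crash lands close to that hyperplane. LaFF skips any cell whose latent vector is nearly a combination of earlier crashes with moderate coefficients. Each crash is therefore informative, and a phase has fewer than $3D$ of them.

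The danger is that skipped cells could seal off the optimum, since the same hyperplane may also cut through good territory. We rule this out by exhibiting a path to the optimum that stays clear of it.

We first reduce to the case where $Z=\bigcap_y\overline{S_y}$ is finite.

**Lemma 1.** *For every tame reward, one can freeze some coordinates (possibly none) at rational values so that the restricted reward is tame, has the same supremum, and has finite $Z$. The degree does not increase.*

If all coordinates are frozen, the resulting point is optimal, and LaFF simply repeats it.

Let $K_y$ be the closed convex hull of $\pm s(S_y)$. A polynomial of degree at most $k$ is a linear function of $s$, and a bound on its absolute value over $S_y$ extends to $K_y$. Boundaries and interiors are taken in $\mathbb R^d$.

**Lemma 2.** *Let $f$ be tame with $Z$ finite, and let $k$ be large enough. There are constants $a,C\ge1$, a continuous curve $\gamma(y)\in\operatorname{int}S_y$, and polynomials $u_y$ of degree at most $k$ such that, for all small $y$ and all $0<y'\le y$:*

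- *(i) $K_y\subseteq C(y/y')^aK_{y'}$.*
- *(ii) $|q(\gamma(y'))|\le C\max_{r\in[y/2,y]}|q(\gamma(r))|$ for every polynomial $q$ of degree at most $k$.*
- *(iii) $|u_y|\le2$ on $S_y$, $\ |u_y|\le y$ on $\partial S_y$, and $|u_y(\gamma(y))|\ge\frac12$.*
- *(iv) $|u_y(\gamma(y'))|\ge(y'/y)^a$ whenever $C\le y/y'\le y^{-1/a}$.*

*If $f$ has degree $k$, then this $k$ suffices and we may take $a=k^{O(d)}$.*

Parts (i) and (ii) show that the grid is fine enough and wide enough. Part (iii) provides the hyperplane, and part (iv) provides the clear path.

**Lemma 3.** *In the setting of Lemma 2, let $m\ge25a$. For every large enough initial $\rho$, and then every large enough $n$, LaFF never aborts and*
$$R(T)\le n^d+7D+15mD^2\ln\ln T\qquad\text{for all }T\ge3.\tag{1}$$

### 4.2 Removing the Parameters

List the countably many *settings*, each consisting of $(k,m,n,\rho)$ and a choice of frozen rational coordinates. Run them one at a time, each from scratch. At global time $2^{2^j}$, insert a query at the $j$-th point of a fixed dense sequence in $\Omega$.

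Let $\bar f$ be the best value seen overall. Move to the next setting if the current run aborts, or if any prefix of it violates (1) when regret is measured against the current $\bar f$. This is the algorithm of Theorem 1.

## 5 Conclusion

A planner may have to crash infinitely often to converge to an optimum on a cliff. For tame rewards in any dimension, a learned partition keeps the total cost at $O(\log\log T)$, the rate of one-dimensional pricing. This rate is optimal, as is the form $k^{\Theta(d)}$ of its leading constant.

## A Proofs

We use three standard facts. "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains all semialgebraic sets, all bounded semianalytic sets, and all analytic functions restricted to compact boxes, and it is closed under first-order definitions.

- **(F1)** Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. For small $y>0$, a bounded definable function of $y$ is a convergent power series in $y^{1/N}$ for some integer $N$ [5, 6].
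- **(F2)** If $U\subseteq\mathbb R\times\mathbb R^{d-1}$ is definable, its slices satisfy $(\overline U)_c=\overline{U_c}$ for all but finitely many $c\in\mathbb R$ [6, Ch. 4].
- **(F3)** The number of connected components of a semialgebraic set is bounded in terms of the dimension and the number and degrees of its defining polynomials. Eliminating one block of $d$ existential quantifiers from polynomials of degree at most $2k$ yields polynomials of degree $k^{O(d)}$ [3, Chs. 7 and 14].

### A.1 Proof of Corollary 1

Take $S_y=\{\Delta<y\}$, so that (c) is immediate. If $f$ is semialgebraic, so is $W$. If $f$ has analytic extensions $f_i$ from pieces $A_i$, then $W$ is the union of the semianalytic sets $\{\mathbf x\in A_i,\ f^*-f_i(\mathbf x)<y<y_0\}$. ∎

### A.2 Proof of Lemma 1

Suppose $Z$ is infinite. By (F1), its projection to some coordinate, say the first, contains an interval $I$. Put $U_y=\operatorname{int}S_y$, and call $(c,y)$ *bad* if $(\overline{U_y})_c\ne\overline{(U_y)_c}$.

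By (F2), each $y$ has finitely many bad $c$. The definable set of bad pairs thus has dimension at most one, so only finitely many $c$ are bad for infinitely many $y$. Choose a rational $c\in I$ other than these.

For small $y$, condition (a) shows that $\overline{(U_y)_c}$ contains both $(S_y)_c$ and the nonempty set $Z_c$. So $(S_y)_c$ is nonempty and lies in the closure of its interior in the slice. Conditions (b) and (c) and the degree bound pass to the slice. By (c), the supremum there is still $f^*$. Repeat this step at most $d$ times. ∎

### A.3 Proof of Lemma 2

**Construction.** Choose disjoint open boxes around the points of $Z\times\{0\}$. We may assume that in each box $W$ is described by nonzero functions $h_i$ that are analytic near the closure of the box. Let $H$ be their product in that box. For a reward of degree $k$, let $H$ instead be the product of the nonzero defining polynomials.

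By compactness, $\overline{S_y}\times\{y\}$ lies in the boxes for small $y$. Where $H\ne0$ all signs are locally constant, so $H(\cdot,y)$ vanishes on $\partial S_y$. By analyticity, for small $y>0$ it vanishes on no open set. Hence, by (F1),
$$b(y):=\max_{\overline{S_y}}|H(\cdot,y)|\sim c_0y^\nu\qquad\text{with }c_0>0,\ \nu\ge0.$$
Choose a definable $\gamma(y)\in\overline{S_y}$ with
$$|H(\gamma(y),y)|\ge\tfrac34b(y).\tag{2}$$
Then $\gamma(y)\in\operatorname{int}S_y$. By (F1), $\gamma(y)=\Gamma(y^{1/N})$ with $\Gamma$ analytic at $0$, and $\Gamma(0)\in Z$.

Next we find polynomials $P_y$ of bounded degree with
$$|P_y-H(\cdot,y)|\le y\,b(y)\quad\text{on }\overline{S_y}.\tag{3}$$
In the polynomial case take $P_y=H(\cdot,y)$. In general, $\sup_{\mathbf x\in S_y}\operatorname{dist}(\mathbf x,Z)$ is definable and tends to zero, so it is $O(y^\beta)$ for some $\beta>0$. Fix an integer $j$ with $\beta j>\nu+1$. Use a fixed linear Hermite interpolation scheme to make $P_y$ match all derivatives of $H(\cdot,y)$ of order below $j$ on $Z$. The degree and coefficients of $P_y$ are bounded as $y\to0$. Taylor's theorem gives an error of $O(y^{\beta j})$, which proves (3).

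Let $k$ be at least the degree of $P_y$, and put $u_y=P_y/b(y)$. Part (iii) follows from (2) and (3).

**Part (i).** Let $v(y)$ be the supremum of $|\det[s(\mathbf x_1)\cdots s(\mathbf x_D)]|$ over points of $S_y$. It is definable and bounded, and it is positive because $S_y$ has interior. So $v(y)\sim cy^\alpha$ with $c>0$ and $\alpha\ge0$.

Choose $D$ points of $S_{y'}$ whose determinant is at least $v(y')/2$ in absolute value. By Cramer's rule, each $s(\mathbf x)$ with $\mathbf x\in S_y$ is a combination of their encodings with coefficients of size at most $2v(y)/v(y')$. Thus $K_y\subseteq 2D\,(v(y)/v(y'))K_{y'}$, and (i) holds for $a\ge\alpha$.

**Part (ii).** The functions $q\circ\gamma$ form a finite-dimensional space of convergent series in $y^{1/N}$. Gaussian elimination gives a basis $\phi_i(y)\sim y^{\alpha_i}$ with distinct exponents $\alpha_i\ge0$.

For $\phi=\sum c_i\phi_i$, put $A=\max_i|c_i|y^{\alpha_i}$. For small $y$ we have $|\phi|\le2DA$ on $(0,y]$. Moreover,
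$$\phi(ry)=\sum_i c_iy^{\alpha_i}r^{\alpha_i}+o(1)A,$$
uniformly in $r\in[\frac12,1]$ and in the coefficients. The powers $r^{\alpha_i}$ are linearly independent on $[\frac12,1]$. So $\max_r|\phi(ry)|$ is at least a constant times $A$, which proves (ii).

**Part (iv).** Expand $H(\Gamma(\sigma),y)=\sum c_{ij}\sigma^iy^j$ near the origin. This series is nonzero by (2). Let $\mu$ be the least value of $i/N+j$ with $c_{ij}\ne0$. For $y'\le y$,
$$H(\gamma(y'),y)=y'^{\,\mu}\,\psi(y/y')+O(y^{\mu+1/N}),\qquad \psi(r)=\sum_{i/N+j=\mu}c_{ij}r^j.$$
Taking $y'=y$ and using (2) gives $b(y)=O(y^\mu)$. In particular $\mu\le\nu$.

The polynomial $\psi$ is nonzero, so $|\psi(r)|$ is bounded away from zero for large $r$. Together with (3), this gives constants $c_1,C_1>0$ such that, for large $y/y'$,
$$|u_y(\gamma(y'))|\ge c_1(y'/y)^\mu-C_1y^{1/N}.$$
If $a\ge N(\mu+1)$ and $y/y'\le y^{-1/a}$, then $y^{1/N}\le(y'/y)^{\mu+1}$. If also $y/y'\ge(C_1+1)/c_1$, the right side is at least $(y'/y)^{\mu+1}\ge(y'/y)^a$.

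All four parts therefore hold with $a=\max\{\alpha,N(\nu+1)\}$.

**Exponents for degree $k$.** We bound $\nu$, $\alpha$ and $N$ in turn.

The graph of $b$ lies in the boundary of the planar set
$$\{(y,z):\exists\mathbf x,\ (\mathbf x,y)\in W,\ z^2<H(\mathbf x,y)^2\}.$$
By (F3), a nonzero polynomial of degree $k^{O(d)}$ vanishes at $(y,b(y))$ for all small $y$. Two of its monomials must then have the same order in $y$. This gives $\nu\le k^{O(d)}$.

The polynomial $H$ is Lipschitz on bounded sets and vanishes on $\partial S_y$. By (2), $S_y$ contains a ball whose radius $r\le1$ is proportional to $b(y)$. Translating the points preserves the determinant defining $v$, and scaling them by $r$ multiplies it by at least $r^{kD}$. Hence $\alpha\le kD\nu\le k^{O(d)}$, since $D\le(k+1)^d$.

To control $N$, we choose $\gamma$ more carefully. Fix an integer $L>\nu$. By Sard's theorem and Fubini's theorem, there is $\mathbf c\in\mathbb R^d$ such that $\pm y^L\mathbf c$ are regular values of $\nabla_{\mathbf x}H(\cdot,y)$ for almost every $y$. By (F1), this holds for all small $y$.

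Let $\gamma(y)$ be a definable maximizer of $|H(\mathbf x,y)|+y^L\langle\mathbf c,\mathbf x\rangle$ over $\overline{S_y}$. It satisfies (2) for small $y$ and is therefore an interior point. So it solves
$$\nabla_{\mathbf x}H(\mathbf x,y)=\pm y^L\mathbf c,\tag{4}$$
with a fixed sign and an invertible Hessian.

Write $\gamma(y)=\Gamma(y^{1/N})$ with $N$ minimal. By analytic continuation, for small $y$ each point $\Gamma(\zeta y^{1/N})$ with $\zeta^N=1$ is a nondegenerate complex solution of (4). These $N$ points are distinct by minimality of $N$. Bézout's theorem gives $N\le k^d$. ∎

### A.4 Proof of Lemma 3

Every inequality below holds once $\rho$ exceeds a threshold depending only on $f$, $k$ and $m$. Since $\rho$ increases, it suffices to choose its initial value large. We repeatedly use
$$\rho^{6a}\eta^{1/4}\le\rho^{-a/4}\to0.\tag{5}$$
Definition 1(c) with $\delta=1/(8Dm)$ gives
$$S_y\subseteq\{\Delta\le\rho y\}\quad\text{and}\quad\{\Delta\le y\}\subseteq S_{\rho y}\qquad\text{for }\varepsilon/\rho^4\le y\le\rho^2\varepsilon,\tag{6}$$
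because in this range $y\ge\varepsilon^2$, and so $y^{-\delta}\le\rho$.

We show that every phase starts with the following invariants.

- **(I1)** Each member of $\mathcal G$ is compact and connected, and contains a queried point with $\Delta\le2\varepsilon$.
- **(I2)** If $\mathbf x,\mathbf x'$ lie in one member of $\mathcal G$, then $s(\mathbf x)-s(\mathbf x')\in\eta^{1/2}K_\varepsilon$.
- **(I3)** $G$ contains a neighborhood of the arc $\gamma([\varepsilon/(2\rho),\varepsilon/\rho])$.

**Initialization.** The set $K_\varepsilon$ is a neighborhood of $0$, so (I2) holds for large $n$. The arc in (I3) is a compact subset of $\operatorname{int}S_{\varepsilon/\rho}$. For large $n$, every cube meeting it lies in $S_{\varepsilon/\rho}$, where $\Delta\le\varepsilon$ by (6). These cubes are selected, which gives (I3). The best value is within $\varepsilon$ of $f^*$, which gives (I1).

Now consider a phase that starts with the invariants, and put $\tau=\rho^2\varepsilon$. By (I1), $\hat f\ge f^*-2\varepsilon$. By (6), points with $\Delta\le3\varepsilon$ lie in $S_\tau$. Crashes have $\Delta>\rho\tau$, so they lie outside $S_\tau$.

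**Step 1: cells are small.** By (I3), $B$ is invertible. Maximality of its determinant and Cramer's rule give $\|w\|_\infty\le1$ on $G$. By (I1) and (I2), the columns of $B$ lie in $2K_\tau$. For two points in one new cell, Lemma 2(i) and (5) give
$$s(\mathbf x)-s(\mathbf x')\in2D\eta K_\tau\subseteq2DC\rho^{6a}\eta\,K_{\varepsilon/\rho^4}\subseteq\eta^{3/4}K_{\varepsilon/\rho^4}.\tag{7}$$
Hence, for $\varepsilon/\rho^4\le y\le\tau$, the polynomial $u_y$ varies by at most $2\eta^{3/4}$ on each new cell. By (I2), $u_\tau$ varies by at most $2\eta^{1/2}$ on each member of $\mathcal G$.

**Step 2: there are fewer than $3D$ crashes.** A crash multiplies $\det V$ by $1+w_A^\top V^{-1}w_A>\eta^{-1/2}$. Also $\|w_A\|_\infty\le2\rho$. After $r$ crashes we therefore have
$$\eta^{D-r/2}\le\det V\le(\operatorname{tr}V/D)^D\le(1+4r\rho^2)^D.$$
For $r=3D$ this would give $\rho^{m/2}\le1+12D\rho^2$, which is false.

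**Step 3: $u_\tau$ is small on skipped cells.** Suppose $\mathbf x_A$ crashes. The cell $A$ was queued because it meets a set $A'$ containing a point with $\Delta\le3\varepsilon$, where $A'$ is a new cell or a member of $\mathcal G$. The connected set $A\cup A'$ meets both $S_\tau$ and its complement, so it meets $\partial S_\tau$. Lemma 2(iii) and Step 1 give
$$|u_\tau(\mathbf x_A)|\le\tau+2\eta^{1/2}+2\eta^{3/4}\le5\eta^{1/2}.$$

Write $u_\tau=\langle\mathbf v,w\rangle$. Then $v_i=u_\tau(\mathbf p_i)$, and $|v_i|\le4$ because $s(\mathbf p_i)\in2K_\tau$. Throughout the phase,
$$\mathbf v^\top V\mathbf v\le16D\eta+3D\cdot25\eta\le100D\eta.$$
By Cauchy–Schwarz, every skipped cell satisfies
$$|u_\tau(\mathbf x_A)|\le(\mathbf v^\top V\mathbf v)^{1/2}(w_A^\top V^{-1}w_A)^{1/2}\le10\sqrt D\,\eta^{1/4}.\tag{8}$$

**Step 4: the flood follows the curve.** Let $J=\gamma([\varepsilon/\rho^4,\varepsilon/\rho])$. Apply Lemma 2(ii) to the coordinates of $w$. By (I3) and Step 1, $\|w\|_\infty\le C<\rho$ on $J$. So the cells cover a neighborhood of $J$.

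Let a cell $A$ contain $\gamma(y)$, where $\varepsilon/\rho^4\le y\le\varepsilon/\rho$. On $A$ we have $|u_y|\ge\frac12-2\eta^{3/4}>y$. Thus $A$ avoids $\partial S_y$ and, being connected, lies in $S_y$. By (6),
$$\Delta\le\rho y\le\varepsilon\quad\text{on }A.\tag{9}$$
Furthermore, $C\le\rho^3\le\tau/y\le\rho^6\le\tau^{-1/a}$. Lemma 2(iv), Step 1 and (5) give
$$|u_\tau(\mathbf x_A)|\ge\rho^{-6a}-2\eta^{3/4}>10\sqrt D\,\eta^{1/4}.$$
By (8), $A$ cannot be skipped. By (9), if $A$ is queued then so are all its neighbors.

The cells meeting $J$ form a finite closed cover of a connected set, so their intersection graph is connected. One of them contains $\gamma(\varepsilon/\rho)\in G$ and is queued at the start. Hence all of them are queried.

**Step 5: the invariants persist.** The next phase has $\varepsilon_+=\varepsilon/\rho$, with $\rho\le\rho_+\le\rho^2$ and $\eta_+^{1/2}\ge\eta^{3/4}$. So (7) gives (I2). Also
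$$[\varepsilon_+/(2\rho_+),\ \varepsilon_+/\rho_+]\subseteq[\varepsilon/\rho^4,\ \varepsilon/\rho^2].$$
By Step 4, every cell meeting the corresponding arc is queried, and by (9) it has $\Delta\le\varepsilon_+$. All these cells are selected. They cover a neighborhood of the arc, since the finitely many other cells are at positive distance from it. This gives (I3). The best value is now within $\varepsilon_+$ of $f^*$, which gives (I1).

**Step 6: total regret.** By (F3), a phase has $O_{d,k}((4\rho/\eta)^D)$ cells, which is at most $\eta^{-2D}=\varepsilon^{-1/2}$. A flood query that does not crash has $\Delta\le2\rho^3\varepsilon$. There are at most $2\varepsilon^{-1/2}$ exploitation queries, each with $\Delta\le\varepsilon$. Apart from its crashes, the phase therefore costs at most $4\rho^3\varepsilon^{1/2}\le\varepsilon^{1/4}$. Since $\varepsilon$ starts small and at least halves in each phase, these costs sum to at most $1$.

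Each phase multiplies $\ln(1/\varepsilon)$ by $1+1/(4Dm)$ and lasts at least $\varepsilon^{-1/2}$ steps. So at most $2+5Dm\ln\ln T$ phases begin by time $T$. Crashes cost at most $3D$ per phase, and initialization costs at most $n^d$. Adding these terms proves (1). ∎

### A.5 Proof of Theorem 1

Consider the algorithm of Section 4.2. Every $S_y$ has interior, so the dense sequence ensures $\bar f\to f^*$. A run that aborts or violates (1) is therefore eventually abandoned. A run that does neither is never abandoned, because $\bar f\le f^*$.

By Lemmas 1–3, a setting of the second kind exists. The algorithm reaches the first such setting after finitely many queries and keeps it. Its regret is at most a constant, plus the bound (1) for that setting, plus $O(\ln\ln T)$ for the inserted queries.

If $k$ is given, list only the settings with this $k$ and one fixed $m=k^{O(d)}$ large enough for Lemmas 2 and 3. Each of them has $15mD^2\le k^{O(d)}$. ∎

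### A.6 Proof of Theorem 2

By Fubini's theorem we may fix the algorithm's random seed and draw $\theta$ uniformly. For a fixed $\mathbf x$ and $y<\frac12$, the event $\Delta(\mathbf x)\le y$ requires $\theta-\mathbf x\in E\cap\{z_1\le y\}$. So there is a constant $C$ with
$$\mathbb P[\Delta(\mathbf x)\le y]\le Cy^\lambda\qquad\text{for all }\mathbf x\text{ and all }y>0.\tag{10}$$

**Histories.** A *history* $h=(g_1,\dots,g_r)$, with $r\ge0$, lists the waiting times between successive crashes. A query returns $0$ if it crashes and its own first coordinate otherwise. So $h$ determines the points $\mathbf x^h_1,\mathbf x^h_2,\dots$ that the algorithm would query after its $r$-th crash, up to and including the next one. These points do not depend on $\theta$.

Fix $\delta\in(0,1)$, and choose $c_\delta\le\frac12$ so that $\sum_{g\ge1}c_\delta g^{-1-\delta}=\frac12$. Give $h$ the weight $\pi(h)=\prod_i c_\delta g_i^{-1-\delta}$. The weights of all histories sum to $2$.

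**Long stretches are expensive.** Let $\xi>0$ and let $\ell$ be a power of two. Consider the event that more than half of $\mathbf x^h_1,\dots,\mathbf x^h_\ell$ have gap at most $\xi\pi(h)^{1/\lambda}\ell^{-\delta}$. By (10) and Markov's inequality, its probability is at most $2C\xi^\lambda\pi(h)\ell^{-\delta\lambda}$. The sum over all $h$ and $\ell$ is $O(\xi^\lambda)$. So almost surely there is a $\xi>0$ for which none of these events occurs.

For this $\xi$, choosing $\ell$ with $g/2<\ell\le g$ gives
$$\sum_{i\le g}\Delta(\mathbf x^h_i)\ge\frac\xi4\,\pi(h)^{1/\lambda}g^{1-\delta}\qquad\text{for every }h\text{ and }g\ge1.\tag{11}$$

**Counting crashes.** Split the first $T$ queries into stretches of lengths $g_1,\dots,g_r$ by cutting after each crash. Then $r\le1+R(T)/M$. Put $L_i=-\ln\pi(g_1,\dots,g_i)$, with $L_0=0$. By (11),
$$(1-\delta)\ln g_{i+1}\le L_i/\lambda+\ln(4R(T)/\xi).$$
Since $L_{i+1}=L_i+(1+\delta)\ln g_{i+1}+\ln(1/c_\delta)$, we obtain
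$$L_{i+1}\le\kappa L_i+C'\ln(2+R(T)),\qquad\kappa=1+\frac{1+\delta}{(1-\delta)\lambda},$$
where $C'$ does not depend on $i$ or $T$. Therefore $L_r=O(\kappa^r\ln(2+R(T)))$.

On the other hand, $T=\sum_i g_i\le\prod_i(2g_i)\le e^{L_r}$. Combining the two bounds gives
$$\ln\ln T\le\frac{R(T)}M\ln\kappa+\ln\ln(2+R(T))+O(1).$$
Hence $R(T)\to\infty$ and $\liminf R(T)/\ln\ln T\ge M/\ln\kappa$. Let $\delta\to0$ along a sequence. ∎

### A.7 Proof of Corollary 2

Put $p=\lfloor k/d\rfloor-3$. Since $\sqrt k\ge d+4$, we have $p\ge\sqrt k$. Take the cusp
$$E=\{\mathbf z: z_1\ge0,\ \ 0\le z_{i+1}\le z_i^{\,p}\ \text{ for }1\le i<d\}.$$
It is invariant under the scaling $z_i\mapsto y^{p^{i-1}}z_i$. So $\mathrm{vol}(E\cap\{z_1\le y\})$ is proportional to $y^\lambda$, where
$$\lambda=1+p+\dots+p^{d-1}\ge k^{(d-1)/2}.$$

For $0<y<\frac12$, the sets $S_y=\theta-(E\cap\{z_1\le y\})$ lie in $\Omega$, equal $\{\Delta\le y\}$, and are the closures of their interiors. The polynomials describing $W$ have total degree $p(d-1)+d+3\le d(p+3)\le k$. Thus every $f_\theta$ is tame of degree $k$. Theorem 2 with $M\ge\frac12$ gives the lower bound, and Theorem 1 gives the upper bound. ∎
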